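\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opd}{\,\mathrm{d}}
\newcommand{\energy}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\dens}{\rho^\eps_{M\times M}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of Mosco-convergence for low bending and\\
low distortion manifold embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoder of an autoencoder can be regularized by penalizing its first and
second order difference quotients along short geodesics of the data manifold.
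Braunsmann, Rajkovi\'c, Rumpf and Wirth proved that this nonlocal loss
Mosco-converges to a local distortion and bending energy as the sampling radius
tends to zero. We give a short proof of their theorem. The nonlocal loss is
exactly the local one, written as a sum of two squared $L^2$-norms, with a
different weight and with the derivatives averaged along the geodesic flow.
Averaging and weighting preserve both weak and strong convergence, which yields
the lower and the upper bound together. No consistency error has to be
estimated, and so the Lipschitz bounds originally imposed on the encoders are
not needed.
\end{abstract}

\section{Introduction}\label{sec:intro}
In manifold learning, data lying on a Riemannian manifold $M$ are represented by
an \emph{encoder} $\phi\colon M\to\R^l$. The representation is most useful if
$\phi$ nearly preserves distances and maps short geodesics to nearly straight
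segments. In \cite{BRRW21}, Braunsmann, Rajkovi\'c, Rumpf and Wirth introduced a
\emph{low bending and low distortion} loss, which tests these two properties on
pairs of points less than $\eps$ apart, and computed its limit for a fixed smooth
encoder. In \cite{BRRW24}, they restricted the loss to $\eps$-dependent classes of
encoders, modelled on neural networks. Their main result
\cite[Theorem~2]{BRRW24} is the Mosco-convergence of these functionals in $H^2$
as $\eps\to0$.

The proof in \cite{BRRW24}, the only one we know of, is a consistency argument. A
Taylor lemma compares difference quotients with derivatives, and its remainders
are controlled by a growth condition on the Lipschitz constants of the gradient
and the Hessian of the encoders. Four limits are then taken, a lower and an upper
one for each of the two terms of the loss. For the nonconvex distortion term, the
lower bound uses almost everywhere convergent subsequences and Fatou's lemma, and
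the upper bound uses a splitting of the integrand.

The present proof replaces these steps by two observations.
\begin{itemize}
\item The difference quotients are \emph{exactly} averages of derivatives along
the geodesic flow, and the distortion integrand is the square of a Lipschitz
function. Hence the loss is a sum of two squared $L^2$-norms
(Lemma~\ref{lem:factor}).
\item The sampling radius enters these norms only through operators which
converge together with their adjoints. Such operators preserve weak as well as
strong convergence (Lemma~\ref{lem:operators}).
\end{itemize}
The two Mosco inequalities then say that a norm is weakly lower semicontinuous and
strongly continuous. Since there are no remainders, the growth condition
disappears from the theorem. Whether the restriction of the encoders is necessary
was raised among the open questions of \cite{BRRW24}; for Mosco-convergence it is
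not.

We share with \cite{BRRW24} the passage to normal coordinates, the use of
Rellich's theorem and of weak lower semicontinuity, and the choice of recovery
sequence. Writing a difference quotient as an average of translated derivatives,
and identifying its weak limit by duality, are classical Euclidean devices; for
nonlocal functionals of first and second order see \cite{BBM01,Po04} and
\cite{LPSS15}, respectively. In \cite{KM19}, first order functionals on closed
manifolds are treated by localization in charts. The idea of using instead the
geodesic flow and Liouville's theorem is taken from Burago, Ivanov and Kurylev
\cite[Lemma~3.3]{BIK14}, who bound a nonlocal Dirichlet energy from above in this
way. In \cite{BBN26}, the same invariance is applied to first order geodesic
difference quotients in $L^1$.

Section~\ref{sec:loss} recalls the loss and transfers it to the tangent bundle.
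Section~\ref{sec:analysis} contains the two lemmas and the theorem, and
Section~\ref{sec:open} lists what the argument leaves open.

\section{The low bending and low distortion regularization}\label{sec:loss}
We work in the setting of \cite{BRRW24}, keep the labels of its hypotheses, and
omit the hypotheses which are not used.

\subsection{The sampling loss functional}
Let $(M_0,g)$ be a smooth $m$-dimensional Riemannian manifold without boundary,
and let $M\subset M_0$ be open, with compact closure and with Lipschitz (possibly
empty) boundary. We write $V_g$ for the volume measure and $V_x\subset T_xM$ for
the domain of the exponential map $\exp_x$ of $M$. By compactness, the injectivity
radius of $M_0$ has a positive lower bound on $\overline M$. Throughout, $\eps>0$
is less than half this bound and runs through an arbitrary null sequence. Let
\[
D^M_\eps(x)\coloneqq\{\exp_xv\,:\,v\in V_x,\ |v|<\eps\}.
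\]
For such a point $y=\exp_xv$, the geodesic $t\mapsto\exp_x(tv)$ is the unique
shortest one from $x$ to $y$ in $M_0$, and so in $M$. Thus the distance of the two
points is $d_M(x,y)=|v|$ and their midpoint is $\av_M(x,y)=\exp_x\frac v2$. The
difference quotients of $\phi\colon M\to\R^l$ are
\[
\partial_{(x,y)}\phi\coloneqq\frac{\phi(y)-\phi(x)}{d_M(x,y)},\qquad
\partial^2_{(x,y)}\phi\coloneqq
4\,\frac{\phi(x)-2\phi(\av_M(x,y))+\phi(y)}{d_M(x,y)^2}.
\]
Given $\lambda,c>0$ and a sampling density $\dens$, the loss functional is
\begin{gather}
\energy^\eps[\phi]\coloneqq\int_M\int_{D^M_\eps(x)}
\Big(\gamma(|\partial_{(x,y)}\phi|)+\lambda|\partial^2_{(x,y)}\phi|^2\Big)
\dens(x,y)\opd V_g(y)\opd V_g(x),\label{eq:loss}\\
\gamma(s)\coloneqq s^2+\frac{(1+c^2)^2}{s^2+c^2}-2-c^2.\nonumber
\end{gather}

\subsection{Reformulation on the tangent bundle}
Let $\Omega\coloneqq\{v\in TM:0<|v|<1\}$, and let $x$ always denote the base point
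of $v$. We equip $\Omega$ with the finite measure
$\mathrm d\mu=\mathrm dv\opd V_g(x)$, where $\mathrm dv$ is the Lebesgue measure of
$(T_xM,g_x)$. In \cite{BRRW24}, this measure space is written as
$M\times B^m_1(0)$ by means of a measurable family of linear isometries
$\iota_x\colon\R^m\to T_xM$. For $t\in\R$ let
$\Omega_t\coloneqq\{v\in\Omega:tv\in V_x\}$ be the open set of vectors whose
geodesic stays in $M$ up to time $t$. As $M$ is open, each $v\in\Omega$ lies in
$\Omega_t$ for all small $|t|$. The assumptions on the density are:
\begin{itemize}
\item[(D2)] $0\le\eps^m\dens(x,y)\le C_\rho$ for almost all $x\in M$,
$y\in D^M_\eps(x)$, with $C_\rho$ independent of $\eps$.
\item[(D3)] $\eps^m\dens(x,\exp_x\eps v)$ has a limit $\rho(v)$ as $\eps\to0$, for
almost every $v\in\Omega$.
\end{itemize}
Let $J$ be the Jacobian determinant of the exponential map of $M_0$. The
substitution $y=\exp_x\eps v$ gives
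\begin{equation}\label{eq:bundle}
\energy^\eps[\phi]=\int_{\Omega_\eps}
\Big(\gamma(|\partial_{(x,\exp_x\eps v)}\phi|)
+\lambda|\partial^2_{(x,\exp_x\eps v)}\phi|^2\Big)\rho^\eps(v)\opd\mu(v),
\end{equation}
where $\rho^\eps(v)\coloneqq J(\eps v)\,\eps^m\dens(x,\exp_x\eps v)$ on
$\Omega_\eps$ and $\rho^\eps\coloneqq0$ on $\Omega\setminus\Omega_\eps$. The
function $J$ is continuous and equals $1$ on the zero section, and $\overline M$ is
compact. Hence (D2) and (D3) imply
\begin{equation}\label{eq:weights}
0\le\rho^\eps\le C\quad\text{and}\quad\rho^\eps\to\rho
\qquad\text{almost everywhere in }\Omega.
\end{equation}

\section{Analysis of the sampling loss functional}\label{sec:analysis}

\subsection{Preliminaries on function spaces and operators}
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and the inner product
of $L^2(\Omega,\mu)$, for scalar and $\R^l$-valued functions alike. By
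$H^k=H^k(M,\R^l)$ we denote the usual Sobolev spaces and by $\dot H^2$ the maps in
$H^2$ with mean zero. By Rellich's theorem (\cite[Theorem~6.3]{AF03}, applied in
finitely many charts), weak convergence in $H^2$ implies strong convergence in
$H^1$. With $\bar v=v/|v|$, the componentwise directional derivatives
\[
D_1\phi(v)\coloneqq g_x(\Grad\phi(x),\bar v),\qquad
D_2\phi(v)\coloneqq g_x(\Hess\phi(x)[\bar v],\bar v)
\]
define bounded linear operators $D_k\colon H^k\to L^2(\Omega)$.

The geodesic flow $\Phi_tv\coloneqq\frac{\mathrm d}{\mathrm dt}\exp_x(tv)$ is a
diffeomorphism from $\Omega_t$ onto $\Omega_{-t}$ with inverse $\Phi_{-t}$, and it
preserves $\mu$. This is Liouville's theorem: in a chart with metric matrix $G(x)$
and with $p=G(x)v$, one has $\mathrm d\mu=\mathrm dx\opd p$, and the flow is
generated by the divergence-free field $(\partial_ph,-\partial_xh)$, where
$h=\frac12\,p\cdot G(x)^{-1}p$. Let $U_tu\coloneqq u\circ\Phi_t$ on $\Omega_t$ and
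$U_tu\coloneqq0$ elsewhere. A change of variables shows that $U_t$ has norm at most
$1$ on $L^2(\Omega)$ and that $U_t^*=U_{-t}$. We define averaging and weighting
operators by
\[
A_tu(v)\coloneqq\int_0^1U_{st}u(v)\opd s,\qquad
W_\eps u\coloneqq\sqrt{\rho^\eps}\,u,\qquad Wu\coloneqq\sqrt\rho\,u.
\]

Finally, multiplying out gives $(s^2+c^2)\gamma(s)=(s^2-1)^2$, so that
\[
\gamma=\sigma^2\qquad\text{for}\qquad
\sigma(s)\coloneqq\frac{s^2-1}{\sqrt{s^2+c^2}}.
\]
Since $\sigma'(s)=\frac{s}{\sqrt{s^2+c^2}}\big(1+\frac{1+c^2}{s^2+c^2}\big)$ is
bounded, $S(u)\coloneqq\sigma(|u|)$ is a Lipschitz map from $L^2(\Omega,\R^l)$ to
$L^2(\Omega)$.

\begin{lemma}\label{lem:factor}
For every $\phi\in C^2(M,\R^l)\cap H^2$,
\[
\energy^\eps[\phi]=\|W_\eps S(A_\eps D_1\phi)\|^2
+\lambda\,\|W_\eps A_{\eps/2}A_{\eps/2}D_2\phi\|^2 .
\]
\end{lemma}
\begin{proof}
Let $v\in\Omega_\eps$ and $f(t)\coloneqq\phi(\exp_xtv)$ for $0\le t\le\eps$. Then
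$f^{(k)}(t)=|v|^kD_k\phi(\Phi_tv)$ for $k=1,2$, and the fundamental theorem of
calculus gives
\begin{equation}\label{eq:averages}
\begin{aligned}
A_\eps D_1\phi(v)&=\frac1{|v|}\int_0^1f'(\eps s)\opd s
=\frac{f(\eps)-f(0)}{\eps|v|},\\
A_{\eps/2}A_{\eps/2}D_2\phi(v)
&=\frac1{|v|^2}\int_0^1\!\!\int_0^1f''\big(\tfrac\eps2(r+s)\big)\opd r\opd s
=4\,\frac{f(0)-2f(\frac\eps2)+f(\eps)}{\eps^2|v|^2}.
\end{aligned}
\end{equation}
The right-hand sides are the two difference quotients in \eqref{eq:bundle}.
\end{proof}

\begin{lemma}\label{lem:operators}
Let $(T_\eps,T)$ be one of $(A_\eps,\mathrm{Id})$, $(A_{\eps/2},\mathrm{Id})$,
$(W_\eps,W)$. If $u^\eps\to u$ strongly (weakly) in $L^2(\Omega)$, then
$T_\eps u^\eps\to Tu$ strongly (weakly) in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
The operator $A_t$ inherits from $U_t$ the norm bound $1$ and the relation
$A_t^*=A_{-t}$. The operators $W_\eps$ and $W$ are self-adjoint and, by
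\eqref{eq:weights}, uniformly bounded. If $z$ is bounded and continuous, then in
each case $T_\eps z$ and $T_\eps^*z$ are uniformly bounded and converge to $Tz$
almost everywhere, hence in $L^2(\Omega)$. By density, the $L^2$-convergence holds
for all $z\in L^2(\Omega)$. The strong and the weak statement now follow,
respectively, from
\begin{align*}
\|T_\eps u^\eps-Tu\|&\le C\|u^\eps-u\|+\|T_\eps u-Tu\|\to0,\\
\langle T_\eps u^\eps,z\rangle&=\langle u^\eps,T_\eps^*z\rangle
\to\langle u,Tz\rangle=\langle Tu,z\rangle.\qedhere
\end{align*}
\end{proof}

\subsection{The limit of small sampling radius}
The local functional of \cite{BRRW24} is
\begin{equation}\label{eq:limit}
\energy[\phi]\coloneqq\int_\Omega
\big(\gamma(|D_1\phi|)+\lambda|D_2\phi|^2\big)\rho\opd\mu
=\|WS(D_1\phi)\|^2+\lambda\,\|WD_2\phi\|^2 .
\end{equation}
Let $\F^\eps\subset C^2(M,\R^l)\cap\dot H^2$ be the classes of admissible encoders,
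and let $\energy^\eps_\F$ equal $\energy^\eps$ on $\F^\eps$ and $+\infty$ on
$\dot H^2\setminus\F^\eps$. We only require the density condition
\begin{itemize}
\item[(H3)] Each $\phi\in\dot H^2$ is the strong $H^2$-limit of a sequence
$\phi^\eps\in\F^\eps$.
\end{itemize}
Theorem~2 of \cite{BRRW24} is the following statement under the additional
hypothesis (H2) with $C_L=0$. That hypothesis asks that
$\F^\eps\subset C^{2,1}(M,\R^l)$ and $\eps\sup_{\phi\in\F^\eps}L(\phi)\to0$, where
$L(\phi)$ is the sum of the Lipschitz constants of $\Grad\phi$ and $\Hess\phi$ with
respect to parallel transport.

\begin{theorem}[Mosco-convergence]\label{thm:mosco}
Under \textup{(H3)}, the functionals $\energy^\eps_\F$ converge to $\energy$ in
$\dot H^2$ in the sense of Mosco \cite{Mo69}. That is, for every
$\phi\in\dot H^2$,
\begin{itemize}
\item[\textup{(i)}]
$\liminf_{\eps\to0}\energy^\eps_\F[\phi^\eps]\ge\energy[\phi]$ whenever
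$\phi^\eps\rightharpoonup\phi$ weakly in $\dot H^2$;
\item[\textup{(ii)}]
$\lim_{\eps\to0}\energy^\eps_\F[\phi^\eps]=\energy[\phi]$ for some sequence
$\phi^\eps\to\phi$ converging strongly in $\dot H^2$.
\end{itemize}
\end{theorem}
\begin{proof}
In (i) we may discard the indices with infinite energy, and in (ii) we take the
sequence given by (H3). So let $\phi^\eps\in\F^\eps$ and
$\phi^\eps\rightharpoonup\phi$ in $H^2$. Then $D_1\phi^\eps\to D_1\phi$ strongly by
Rellich's theorem, while $D_2\phi^\eps\to D_2\phi$ weakly in case (i) and strongly
in case (ii). By Lemma~\ref{lem:operators} and the continuity of $S$,
\begin{align*}
W_\eps S(A_\eps D_1\phi^\eps)&\to WS(D_1\phi)&&\text{strongly},\\
W_\eps A_{\eps/2}A_{\eps/2}D_2\phi^\eps&\to WD_2\phi
&&\text{weakly in case (i), strongly in case (ii).}
\end{align*}
The norm is weakly lower semicontinuous and strongly continuous, so
Lemma~\ref{lem:factor} and \eqref{eq:limit} give (i) and (ii).
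\end{proof}

\begin{remark}[The role of (H2)]
If (H2) with $C_L=0$ is kept, even Liouville's theorem can be avoided. Since
$\Phi_tv$ is the parallel transport of $v$, we have
$|D_k\phi(\Phi_tv)-D_k\phi(v)|\le\eps L(\phi)$ for $v\in\Omega_\eps$ and
$0\le t\le\eps$. As $\sigma$ is Lipschitz and $\rho^\eps$ vanishes outside
$\Omega_\eps$, deleting the averaging operators in the last display changes its
left-hand sides uniformly by $O(\eps L(\phi^\eps))=o(1)$. Only the case
$(W_\eps,W)$ of Lemma~\ref{lem:operators} is then needed.
\end{remark}

\begin{remark}[Unrestricted encoders]
The theorem holds for all classes $\F^\eps\subset\dot H^2$ satisfying (H3), in
particular for $\F^\eps=\dot H^2$. To see this, multiply the identities
\eqref{eq:averages} by $|v|$ and $|v|^2$, respectively. Their right-hand sides
become linear combinations of $U_t\tilde\phi$, $t\in\{0,\frac\eps2,\eps\}$, where
$\tilde\phi(v)=\phi(x)$. Both sides are then bounded linear maps
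$H^2\to L^2(\Omega_\eps)$, so Lemma~\ref{lem:factor} extends to $H^2$ by density.
\end{remark}

\begin{remark}[Other distortion functions]
Only the continuity of $S$ was used. If $\gamma$ is any continuous function with
$0\le\gamma(s)\le C(1+s^2)$, then $S(u)=\sqrt{\gamma(|u|)}$ is continuous on
$L^2(\Omega)$ by Vitali's convergence theorem, and the proof is unchanged.
\end{remark}

\section{Some remaining questions}\label{sec:open}
Theorem~\ref{thm:mosco} concerns sequences which converge weakly in $H^2$, and it
makes no statement about compactness. In \cite[Theorem~1]{BRRW24}, hypothesis (H2)
serves a second purpose: together with closedness of $\F^\eps$ and a lower bound on
the density, it provides minimizers and a uniform $H^2$-bound for them. We have not
shown that minimizers exist or converge without it. The simultaneous limit of many
samples and small sampling radius, proposed in \cite{BRRW24}, is not covered
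either, because an empirical measure on $\Omega$ is not invariant under the
geodesic flow.

\end{document}
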